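# A Short Proof of a Convexity Theorem for Mutual Information along the Fokker-Planck Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Zou, Fan, Gao and Wang. Along the Fokker-Planck flow with a smooth potential $V$, the mutual information between the initial and the current state is convex in time, provided that $\frac14\|\nabla V\|^2-\frac12\Delta V$ is convex and the initial density is $e^{-V/2}$ times a log-concave function. Our only further assumption is that the diffusion does not explode, which their hypotheses imply. The proof never differentiates the mutual information and needs no smoothness or decay of the evolving density. It reads midpoint convexity as a strong data processing inequality with constant $1/2$, which we derive from the Prékopa-Leindler inequality.

## I. Introduction

The Fokker-Planck (FP) equation governs the density of a diffusion process $(X_t)_{t\geqslant0}$. Wibisono, Jog and Loh [2] studied such a process as a channel with input $X_0$ and output $X_t$. By data processing, $I(X_0;X_t)$ decreases with $t$, and it is natural to ask when it is also convex.

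Wibisono and Jog proved convexity along the heat flow for log-concave inputs [3], and along the Ornstein-Uhlenbeck flow for sufficiently strongly log-concave inputs [4]. Zou, Fan, Gao and Wang [1, Theorem 3] treated potentials $V$ for which $c=\frac14\|\nabla V\|^2-\frac12\Delta V$ is convex, and input densities $\mu_0$ for which $e^{V/2}\mu_0$ is log-concave. Their side conditions are recalled in Remark 1. They construct classical solutions $\mu_t$ and compute the second derivative of mutual information, assuming rapid decay. They then show that $e^{V/2}\mu_t$ stays log-concave, using a concavity theorem for parabolic systems and two approximation steps.

The shortest route we can assemble from the literature has the same plan. It combines Wibisono's formula for the derivative of relative Fisher information [5, Lemma 2] with the log-concavity theorem of Brascamp and Lieb for diffusion equations [6, Section 6]. This still requires a second-order computation, together with estimates justifying its differentiations and integrations by parts. Such estimates are not automatic. Even for the heat flow, the related convexity result in the preprint of Klartag and Ordentlich [7, Theorem 1.7] is stated conditionally on these steps.

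In this paper we remove the computation altogether. For a Markov chain $U\to A\to B\to C$ with $U$ finite-valued, the midpoint inequality
$$2I(U;B)\leqslant I(U;A)+I(U;C)$$
is the same as
$$I(U;B\mid C)\leqslant\tfrac12 I(U;A\mid C). \tag{1}$$
We prove (1) when $A,B,C$ are consecutive states of a Gaussian random walk with log-concave weights. Under the hypotheses of [1], the FP process is a total variation limit of such walks, and the theorem follows. Beyond basic probability and information theory, the proof uses only the Prékopa-Leindler inequality and Girsanov's formula.

Several ingredients have precedents. The inequality in Lemma 1 follows from an estimate of Yuan, Fan, Liang, Wibisono and Chen [8, proof of Theorem 3.5], which builds on [9] and uses an auxiliary diffusion and logarithmic Sobolev inequalities. We prove it directly, applying the Prékopa-Leindler inequality in the manner of Maurey [10] and Bobkov and Ledoux [11]. Slicing time into Gaussian steps and log-concave weights is the device of [6]; see also [12]. Deducing concavity in time from data processing is familiar for the entropy of unweighted random walks [13], [14]. Our contribution is the reduction of the theorem to (1) and the direct proof of (1).

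Section II writes the FP process as a weighted Brownian motion. Section III collects the standard facts we use. Section IV states two lemmas and the theorem, and Section V comments on the method. The proofs are in Appendices A–D. Appendix E checks non-explosion and finiteness of mutual information in the setting of [1].

## II. The FP Flow as a Weighted Brownian Motion

Let $W$ be a standard Brownian motion in $\mathbb R^N$, and let $X_0$ be independent of $W$ with density $\mu_0$. The FP process with potential $V$ solves
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t. \tag{2}$$
Its density $\mu_t$ follows the FP flow $\partial_t\mu=\Delta\mu+\nabla\cdot(\mu\nabla V)$. As in [1], we write
$$c=\tfrac14\|\nabla V\|^2-\tfrac12\Delta V,\qquad \gamma_t=e^{V/2}\mu_t .$$

**Assumption 1.** $V$ is smooth, $c$ is convex, and solutions of (2) do not explode.

**Assumption 2.** $\gamma_0$ is log-concave. In the terminology of [1], $\mu_0$ is $\frac V2$-relatively log-concave.

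**Remark 1.** In [1] it is also assumed that $V\geqslant0$, that $c$ is bounded below, that $e^{-V}$ is integrable, and that $\gamma_0$ is bounded and continuous. The first two conditions already exclude explosion, so our assumptions cover that setting. In that setting $I(X_0;X_t)$ is moreover finite for all $t>0$. Both facts are verified in Appendix E.

**Proposition 1.** *Let Assumption 1 hold and let $T>0$. Let $\mathbb P_x$ and $\mathbb Q_x$ be the laws on $C([0,T];\mathbb R^N)$ of the solution of (2) started at $x$ and of $x+\sqrt2W$. Then $d\mathbb P_x=Z\,d\mathbb Q_x$, where*
$$Z(\omega)=\exp\Big(\frac{V(\omega_0)-V(\omega_T)}2-\int_0^Tc(\omega_t)\,dt\Big). \tag{3}$$

*Proof.* This classical formula is derived in Appendix A. ∎

## III. Log-concavity and Conditional Entropy

### A. The Prékopa-Leindler Inequality

A function $u:\mathbb R^N\to[0,\infty)$ is *log-concave* if $u=e^{-\phi}$ with $\phi:\mathbb R^N\to(-\infty,\infty]$ convex. Products of log-concave functions and indicators of balls are log-concave.

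We use the midpoint form of the Prékopa-Leindler inequality [15]. If $q,f_1,f_2\geqslant0$ are integrable on $\mathbb R^N$ and $q\big(\frac{a+a'}2\big)^2\geqslant f_1(a)f_2(a')$ for all $a,a'$, then
$$\Big(\int q\Big)^2\geqslant\int f_1\int f_2. \tag{4}$$
Its standard consequence is that convolving an integrable log-concave function with a Gaussian density gives a log-concave function.

### B. Conditional Entropy of a Message

A *message* is a random variable $U$ with finitely many values. We write $H$ for Shannon entropy and use three facts.

1. Mutual information is the supremum of its quantized versions [16, Section 8.5]. Thus
$$I(X;Y)=\sup_U\,\big[H(U)-H(U\mid Y)\big], \tag{5}$$
where $U$ ranges over the messages that are measurable functions of $X$.

2. If $U\to Y\to Y'$ is a Markov chain, then
$$H(U\mid Y,Y')=H(U\mid Y)\leqslant H(U\mid Y'). \tag{6}$$

3. For a fixed alphabet of size $m$, $H(U\mid Y)$ is continuous in the law of $(U,Y)$ with respect to total variation.

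To see the third fact, take two pairs whose laws are at distance $\delta$. Couple them so that the indicator $J$ of $\{(U,Y)\neq(U',Y')\}$ has mean $\delta$. Then
$$H(U\mid Y)\leqslant H(J)+H(U\mid Y,J)\leqslant H(J)+\delta\log m+H(U'\mid Y',J).$$
The last term is at most $H(U'\mid Y')$, the two pairs play symmetric roles, and $H(J)\to0$ as $\delta\to0$.

## IV. Convexity of Mutual Information

### A. Convexity along Weighted Gaussian Walks

We begin with two steps of a walk whose endpoint is pinned at the origin.

**Lemma 1.** *Let $u,v$ be integrable log-concave functions on $\mathbb R^N$, and let $(A,B)$ have density*
$$p(a,b)=u(a)\,v(b)\,e^{-\|a-b\|^2/2-\|b\|^2/2}.$$
*If $U$ is a message and $U\to A\to B$ is a Markov chain, then $I(U;B)\leqslant\frac12I(U;A)$, that is,*
$$H(U\mid A)+H(U)\leqslant2H(U\mid B).$$

*Proof.* Given in Appendix B. ∎

The constant has a simple explanation. If the weights were constant, $A$ would be the sum of $B$ and an independent copy $B'$. Then $2I(U;B)=I(U;B)+I(U;B')\leqslant I(U;B,B')=I(U;A)$. The lemma says that log-concave weights preserve this bound.

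Conditioning on the next state extends it to walks of any length.

**Lemma 2.** *Let $g$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id})$, and let $(Y_0,\dots,Y_M)$ have density proportional to*
$$\prod_{k=0}^{M}w_k(y_k)\prod_{k=1}^{M}g(y_k-y_{k-1}), \tag{7}$$
*where $w_0,\dots,w_{M-1}$ are integrable and log-concave, and $w_M\geqslant0$ is measurable. Let $U$ be a message that is conditionally independent of $(Y_1,\dots,Y_M)$ given $Y_0$. Then the sequence $k\mapsto H(U\mid Y_k)$ is concave.*

*Proof.* Given in Appendix C. ∎

### B. Convexity along the FP Flow

Replacing the integral in (3) by a Riemann sum produces a density of the form (7). Passing to the limit gives the main result, which contains [1, Theorem 3].

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $H(U\mid X_t)$ is concave in $t\geqslant0$ for every message $U$ such that $(U,X_0)$ is independent of $W$. Consequently, $t\mapsto I(X_0;X_t)\in[0,\infty]$ is convex on $(0,\infty)$.*

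*Proof.* Given in Appendix D. ∎

The statement about later times, [1, Corollary 2], follows as well.

**Corollary 1.** *Let Assumption 1 hold, and suppose that $\gamma_{t_0}$ is log-concave for some $t_0\geqslant0$. Then $I(X_0;X_t)$ is convex for $t>t_0$.*

*Proof.* If the message $U$ is a function of $X_0$, then $(U,X_{t_0})$ is independent of the increments of $W$ after $t_0$. Apply Theorem 1 to $(X_{t_0+t})_{t\geqslant0}$ and use (5). ∎

## V. Discussion and Future Work

Each of the two convexity hypotheses enters the proof once. Convexity of $c$ makes the weights $e^{-c/n}$ log-concave, and Assumption 2 does the same for the initial weight. No separate theorem on the preservation of log-concavity by a parabolic equation is needed. Working with messages keeps every entropy bounded, so moment and decay estimates are not needed either.

The method does not give the classical regularity of $\mu_t$ or the formula for the second derivative [1, Theorems 1 and 2], which serve there as tools for proving convexity. It also leaves open the question, raised in [1], of eventual convexity when $\gamma_0$ is not log-concave. A version of Lemma 1 that tolerates a small failure of log-concavity in $u$ would be a natural first step.

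## Appendix A. Proof of Proposition 1

For any smooth compactly supported $V$, Girsanov's theorem [17, Section 3.5] gives
$$\frac{d\mathbb P_x}{d\mathbb Q_x}=\exp\Big(-\frac12\int_0^T\nabla V(\omega_t)\cdot d\omega_t-\frac14\int_0^T\|\nabla V(\omega_t)\|^2dt\Big).$$
By Itô's formula, the stochastic integral equals $V(\omega_T)-V(\omega_0)-\int_0^T\Delta V(\omega_t)\,dt$. This gives (3).

In general, cut $V$ off outside a neighborhood of a closed ball. This changes neither $\mathbb P_x$ nor $Z\,\mathbb Q_x$ on the set of paths that stay in the ball. As the ball grows, these sets exhaust the path space. ∎

## Appendix B. Proof of Lemma 1

Put
$$f(a)=u(a)e^{-\|a\|^2/2},\qquad \Lambda(a)=\log\int e^{a\cdot b-\|b\|^2}v(b)\,db.$$
The density of $A$ is $p_A=fe^{\Lambda}$. Given $A=a$, the density of $B$ is $e^{a\cdot b-\|b\|^2-\Lambda(a)}v(b)$, and we write $\mathbb E_a$ for the corresponding expectation. The function $\Lambda$ is finite and smooth, with $\nabla\Lambda(a)=\mathbb E_aB$.

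The function $e^{\Lambda(a)-\|a\|^2/4}=\int e^{-\|b-a/2\|^2}v(b)\,db$ is log-concave by Section III-A, and so is $u$. Hence, for all $a,a'$ and $z=\frac{a+a'}2$,
$$\begin{aligned}
\Lambda(a')&\leqslant\Lambda(a)+(a'-a)\cdot\nabla\Lambda(a)+\tfrac14\|a'-a\|^2,\\
f(z)^2&\geqslant f(a)f(a')\,e^{\|a'-a\|^2/4}.
\end{aligned} \tag{8}$$

For each value $i$ of $U$ with $\pi_i=\Pr(U=i)>0$, define
$$\alpha_i(a)=\Pr(U=i\mid A=a),\qquad \beta_i(b)=\Pr(U=i\mid B=b),$$
$$F_i(a)=\mathbb E_a\log\beta_i(B)\in[-\infty,0],\qquad q_i(z)=\int p(z,b)\beta_i(b)\,db.$$
By Jensen's inequality,
$$q_i(z)=f(z)e^{\Lambda(a)}\,\mathbb E_a\big[e^{(z-a)\cdot B}\beta_i(B)\big]\geqslant f(z)\,e^{\Lambda(a)+\frac12(a'-a)\cdot\nabla\Lambda(a)+F_i(a)}.$$
Square this and apply both inequalities in (8). The quadratic terms cancel, leaving
$$q_i(z)^2\geqslant p_A(a)e^{2F_i(a)}\cdot p_A(a').$$
Since $\int q_i=\pi_i$, the Prékopa-Leindler inequality (4) yields
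$$\mathbb E\,e^{2F_i(A)}\leqslant\pi_i^2 .$$

The Markov property gives $H(U\mid B)=-\mathbb E\log\beta_U(B)=-\mathbb EF_U(A)$. Using Jensen's inequality once more,
$$\begin{aligned}
H(U\mid A)+H(U)-2H(U\mid B)&=\mathbb E\log\frac{e^{2F_U(A)}}{\alpha_U(A)\,\pi_U}\\
&\leqslant\log\sum_i\frac{\mathbb E\,e^{2F_i(A)}}{\pi_i}\leqslant\log\sum_i\pi_i=0 .
\end{aligned}$$
∎

## Appendix C. Proof of Lemma 2

By (7), $U\to Y_0\to\cdots\to Y_M$ is a Markov chain. Set $u_0=w_0$ and $u_j=w_j\cdot(u_{j-1}*g)$ for $0<j<M$. These functions are integrable and log-concave.

Fix $0<k<M$ and condition on $Y_{k+1}=y$. Then $U\to Y_{k-1}\to Y_k$ is still a Markov chain, and $(Y_{k-1},Y_k)$ has density proportional to
$$u_{k-1}(a)\,w_k(b)\,g(b-a)\,g(y-b).$$
Thus Lemma 1 applies to $A=(Y_{k-1}-y)/\sigma$ and $B=(Y_k-y)/\sigma$. Averaging over $y$ gives
$$H(U\mid Y_{k-1},Y_{k+1})+H(U\mid Y_{k+1})\leqslant2H(U\mid Y_k,Y_{k+1}).$$
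By (6), this reads $H(U\mid Y_{k-1})+H(U\mid Y_{k+1})\leqslant2H(U\mid Y_k)$. ∎

## Appendix D. Proof of Theorem 1

Let $\Phi(t)=H(U\mid X_t)$. We show that for $0\leqslant r<s<t$,
$$\Phi(s)\geqslant\frac{t-s}{t-r}\,\Phi(r)+\frac{s-r}{t-r}\,\Phi(t). \tag{9}$$
By (6), $\Phi$ is nondecreasing. It therefore suffices to treat rational times, since we may approximate $s$ from below and $r,t$ from above. Fix an integer $T\geqslant t$, and let $n$ run through the multiples of a common denominator of $r,s,t$.

Let $\mathbb P$ and $\mathbb Q$ be the laws of $(U,X)$ and $(U,X_0+\sqrt2W)$, with paths restricted to $[0,T]$. By Proposition 1, $d\mathbb P=Z\,d\mathbb Q$. Let $\chi_R$ be the indicator of $\{\|x\|\leqslant R\}$, and put
$$Z_{n,R}(\omega)=\exp\Big(\frac{V(\omega_0)-V(\omega_T)}2-\frac1n\sum_{k=0}^{nT-1}c(\omega_{k/n})\Big)\prod_{k=0}^{nT}\chi_R(\omega_{k/n}).$$
For fixed $R$, these functions are bounded uniformly in $n$. Since paths are continuous, they converge pointwise to $Z\,\mathbf 1\{\sup_\tau\|\omega_\tau\|\leqslant R\}$. Dominated convergence gives
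$$\lim_{R\to\infty}\lim_{n\to\infty}\mathbb E_{\mathbb Q}|Z_{n,R}-Z|=0.$$
Hence the probability measures $\mathbb P_{n,R}\propto Z_{n,R}\,\mathbb Q$, defined for all large $R$, tend to $\mathbb P$ in total variation in the same iterated limit.

Under $\mathbb P_{n,R}$, the variables $Y_k=\omega_{k/n}$ have a density of the form (7), with $M=nT$, $\sigma^2=2/n$, and
$$w_0=\gamma_0e^{-c/n}\chi_R,\qquad w_k=e^{-c/n}\chi_R\quad(0<k<M),\qquad w_M=e^{-V/2}\chi_R .$$
The weights $w_0,\dots,w_{M-1}$ are integrable, and they are log-concave by Assumptions 1 and 2. Since $Z_{n,R}$ is a function of the path alone, the conditional law of $U$ given the path still depends only on $\omega_0$.

Lemma 2 now shows that $H(U\mid\omega_\tau)$, computed under $\mathbb P_{n,R}$, satisfies (9) at the grid points $\tau=r,s,t$. By continuity in total variation (Section III-B), (9) holds under $\mathbb P$. Thus $\Phi$ is concave.

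Finally, (5) expresses $I(X_0;X_t)$ as the supremum of the convex functions $H(U)-H(U\mid X_t)$ over a family of messages that does not depend on $t$. It is therefore convex. ∎

## Appendix E. Verification of Remark 1

Assume the hypotheses of [1], and choose $\kappa\geqslant0$ with $c\geqslant-\kappa$.

*Non-explosion.* Start (2) at $x$. Let $\tau_R$ be the exit time from the ball of radius $R$, and let $\zeta=\lim_R\tau_R$. We have $V\geqslant0$ and $\Delta V-\|\nabla V\|^2=-2c-\frac12\|\nabla V\|^2$. Itô's formula for $V(X_t)$ therefore gives
$$\mathbb E\int_0^{T\wedge\tau_R}\|\nabla V(X_t)\|^2dt\leqslant2V(x)+4\kappa T.$$
Letting $R\to\infty$ shows that the drift is almost surely integrable on $[0,T\wedge\zeta)$. Then $X$ is bounded on that interval, which forces $\zeta>T$.

*Finiteness.* Let $\nu$ be the probability density proportional to $e^{-V}$, and let $g_t$ be the density of $\mathcal N(0,2t\,\mathrm{Id})$. By (3), the transition density satisfies
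$$p_t(x,y)\leqslant e^{\kappa t+(V(x)-V(y))/2}g_t(y-x).$$
Hence $\mu_t\leqslant e^{\kappa t}\|\gamma_0\|_\infty e^{-V/2}$, and for $t>0$ there is a finite constant $C_t$ with
$$I(X_0;X_t)\leqslant\mathbb E\log\frac{p_t(X_0,X_t)}{\nu(X_t)}\leqslant C_t+\tfrac12\mathbb EV(X_0)+\tfrac12\mathbb EV(X_t).$$
It remains to show that $\int Ve^{-V/2}<\infty$. This holds if $V$ is convex, because a convex $V$ with $e^{-V}\in L^1$ grows at least linearly.

Under $\mathbb P_{n,R}$, the density of $\omega_T$ is proportional to $e^{-V/2}$ times the log-concave function $\chi_R\cdot(u_{M-1}*g)$, in the notation of Appendix C. These densities approximate $\mu_T$ in $L^1$. Also $\mu_T\to\nu$ in $L^1$ as $T\to\infty$, by ergodicity of the reversible diffusion (2) [18, Chapter 3]. Passing to a subsequence, $e^{-V/2}$ is an almost everywhere limit of log-concave functions. So $V$ satisfies the midpoint convexity inequality for almost every pair of points, and by continuity it is convex. ∎
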